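# How Far Is the Pairwise Elastic Net from the Exclusive Lasso?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pairwise Elastic Net penalty $|\beta|^TP|\beta|$ is convex exactly when $P$ is doubly nonnegative. It is an Exclusive Lasso, with weighted and overlapping groups, exactly when $P$ is completely positive. We determine how much larger the first family is than the second. Every convex Pairwise Elastic Net on $p$ features is within a factor $4p^{1/4}$ of an Exclusive Lasso, and this is optimal up to an absolute constant. The exponent $1/4$ does not improve if one also allows sums of squares of generalized Lasso, overlapping Group Lasso, sorted $\ell_1$ and Trace Lasso penalties. As a consequence, we find the exact order of the worst-case gap of the doubly nonnegative relaxation for ratios of completely positive forms.

## 1 INTRODUCTION

A regression penalty expresses a preference among weight vectors. When a new family of penalties is proposed, it is natural to ask whether it can express preferences that simpler families cannot, even approximately.

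The Exclusive Lasso (Zhou et al., 2010; Kong et al., 2014) makes features compete within groups. With weights and overlaps allowed, its penalty is
$$\Psi(\beta)=\sum_k (g_k^T|\beta|)^2,\qquad g_k\in\mathbb R^p_+, \tag{1}$$
where $|\beta|$ is taken entrywise. Ridge, the squared Lasso and their Elastic Net combination are special cases.

The Pairwise Elastic Net (PEN) of Lorbert et al. (2010) sets the competition pair by pair, through $J_P(\beta)=|\beta|^TP|\beta|$ with $P$ symmetric. They prove that $J_P$ is convex if and only if $P$ is *doubly nonnegative*, that is, positive semidefinite (PSD) with nonnegative entries. Penalty (1) is the PEN of $\sum_k g_kg_k^T$, and such matrices are called *completely positive*. The two matrix classes coincide only for $p\le4$ (Maxfield & Minc, 1962).

For example, let $C$ be the adjacency matrix of the five-cycle, and consider
$$P_1=I+0.5\,C,\qquad P_2=I+0.6\,C .$$
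Both are doubly nonnegative. The first gives the Exclusive Lasso $\frac12\sum_i(|\beta_i|+|\beta_{i+1}|)^2$. The second is not completely positive: each group would have to lie in an edge, so the off-diagonal entries could sum to at most the trace. Yet the two penalties differ by a factor of at most $1.2$. Is every convex PEN close to an Exclusive Lasso in this way? Keeping only the diagonal of $P$ gives a factor $p$, and we know of no better published bound.

The closest earlier work concerns projection games. Dinur & Steurer (2014) relax the collision value of a game to a Rayleigh quotient over nonnegative vectors. Chlamtáč et al. (2017), building on Tulsiani (2009), use random constraints based on codes to obtain semidefinite integrality gaps of $N^{1/8-\varepsilon}$ for games of size $N$. Our extremal matrix is modelled on such instances. The analysis here must handle arbitrary weights and lose only a constant. Our upper bound plays several simple candidates against each other, as do the algorithms of Charikar et al. (2011) and Manurangsi & Moshkovitz (2013), but it applies to every doubly nonnegative matrix.

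Our main contribution is that the worst-case factor is $\Theta(p^{1/4})$. In §2 we define distortion and show that the usual similarity measures give a factor of at most 3. The upper bound is proved in §3 and the matching lower bound in §4. In §5 we extend the lower bound, up to logarithms, to a much wider class of penalties. The consequence for semidefinite relaxation is in §6.

## 2 DISTORTION

A penalty $\Psi$ approximates $J_P$ with *distortion* $\kappa$ if
$$\Psi(\beta)\le J_P(\beta)\le\kappa\,\Psi(\beta)\qquad\text{for all }\beta\in\mathbb R^p. \tag{2}$$
Let $\kappa(P)$ be the infimum of such $\kappa\ge 1$ over all penalties (1), with any number of groups.

We write $\|x\|_P=(x^TPx)^{1/2}$ and $\langle P,A\rangle=\sum_{ij}P_{ij}A_{ij}$. The entrywise product is $\circ$, and $\mathbf 1_S$ is the indicator vector of $S$. The symbol $\lesssim$ denotes inequality up to an absolute constant.

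### 2.1 THE USUAL SIMILARITY MEASURES

Lorbert et al. start from a symmetric similarity matrix $R$ with entries in $[0,1]$ and unit diagonal. They take
$$P=I+(1-\theta)(\mathbf 1\mathbf 1^T-R), \tag{3}$$
with $\theta\in[0,1]$ large enough to make $P$ PSD. Their examples include absolute correlation, the midpoint measure, the Gaussian kernel and group membership. In each of these, $R\circ R$ is PSD.

**Proposition 2.1.** *If $P$ in (3) and $R\circ R$ are PSD, then there is $u\ge0$ with*
$$J_P(\beta)\le\|\beta\|_2^2+(u^T|\beta|)^2\le3J_P(\beta)\quad\text{for all }\beta .$$

*Proof.* Put $K=(1-\theta)(\mathbf 1\mathbf 1^T-R\circ R)$, so that $P-I\le K\le2(P-I)$ entrywise. If $K=0$, take $u=0$. Otherwise let $v\ge0$ maximize $v^TKv$ subject to $\|v\|_P=1$, with value $\lambda\in(0,2]$. First-order optimality gives $Kv\le\lambda Pv$ entrywise.

Since $K$ has only one positive eigenvalue, the reverse Cauchy–Schwarz inequality gives $\lambda\,x^TKx\le(x^TKv)^2$. With $u=Kv/\sqrt\lambda$ and $x\ge0$,
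$$x^T(P-I)x\le(u^Tx)^2\le\lambda(x^TPv)^2\le2\|x\|_P^2 .$$
Add $\|x\|_2^2$, which is at most $\|x\|_P^2$. □

These choices of $R$ therefore stay close to a weighted Elastic Net. In §4 we will see that other choices do not.

## 3 THE UPPER BOUND

We first trim a vector so that $\|\cdot\|_P$ dominates a multiple of the $\ell_1$ norm on the remaining support.

**Lemma 3.1.** *Let $P$ be PSD, $x\ge0$ and $\gamma>0$. There is $\tilde x$ with $0\le\tilde x\le x$ such that*

(a) $\|x\|_P\le\|\tilde x\|_P+\gamma\mathbf 1^Tx$;

(b) $\|u\|_P\ge\gamma\mathbf 1^Tu$ *for every $u\ge0$ whose support lies in that of $\tilde x$.*

*Proof.* Let $\tilde x$ maximize $\|v\|_P-\gamma\mathbf 1^Tv$ over $0\le v\le x$. Comparison with $v=x$ gives (a). If $\tilde x=0$, then (b) is trivial. Otherwise comparison with $v=0$ gives $\|\tilde x\|_P>0$, so the objective is differentiable at $\tilde x$. Any positive coordinate can be decreased, so $(P\tilde x)_i\ge\gamma\|\tilde x\|_P$ on the support of $\tilde x$. Hence $\|u\|_P\ge u^TP\tilde x/\|\tilde x\|_P\ge\gamma\mathbf 1^Tu$. □

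**Theorem 3.2.** *Every doubly nonnegative $P\in\mathbb R^{p\times p}$ satisfies $\kappa(P)\le4p^{1/4}$.*

*Proof.* A row with zero diagonal entry vanishes and can be deleted. Then $\frac12h^TPh-\sum_i\log h_i$ attains its minimum over $h>0$, and the minimizer satisfies $h_i(Ph)_i=1$. This is symmetric Sinkhorn scaling. Rescaling coordinates does not change $\kappa(P)$, so we may assume $P\mathbf 1=\mathbf 1$. The eigenvalues of $P$ then lie in $[0,1]$.

Let $\mathcal K$ be the compact convex set of completely positive $Q$ with $J_Q\le J_P$. It contains
$$\operatorname{diag}(P),\qquad \mathbf 1\mathbf 1^T/p,\qquad P^2 . \tag{4}$$
Indeed, all three are completely positive. The first is below $P$ entrywise, and the other two are below $P$ in the PSD order.

Fix $A=\sum_kx_kx_k^T$ with $x_k\ge0$, and let $V=\max_{Q\in\mathcal K}\langle Q,A\rangle$. We will show that
$$\langle P,A\rangle\le4p^{1/4}V. \tag{5}$$
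This suffices. Apply the minimax theorem to $\langle4p^{1/4}Q-P,A\rangle$, with $Q\in\mathcal K$ and $A$ in the convex hull of $\{xx^T:x\ge0,\ \|x\|_2=1\}$. It gives a single $Q\in\mathcal K$ with $J_P\le4p^{1/4}J_Q$.

Trim each $x_k$ by Lemma 3.1 with $\gamma=p^{-3/8}$, and put $\tilde A=\sum_k\tilde x_k\tilde x_k^T$. Since $\tilde A\le A$ entrywise, $\langle Q,\tilde A\rangle\le V$ for every $Q\in\mathcal K$.

We now build a fourth member of $\mathcal K$. Let $a_i=\tilde A_{ii}$ and $z_{k,i}=\tilde x_{k,i}/\sqrt{a_i}$, with $0/0=0$. The matrix $Z=\sum_kz_kz_k^T$ has entries $\tilde A_{ij}/\sqrt{a_ia_j}\in[0,1]$. For $u\ge0$, Lemma 3.1(b) gives
$$\gamma^2u^TZu\le\sum_k\|z_k\circ u\|_P^2=u^T(P\circ Z)u\le u^TPu .$$
Thus $\gamma^2Z\in\mathcal K$.

Let $t=p^{1/4}/3$, and let $L$ be the spectral positive part of $P-tP^2$. For $\lambda\ge0$ we have $(\lambda-t\lambda^2)_+^2\le4\lambda/(27t)$. Therefore
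$$P\preceq tP^2+L,\qquad L^2\preceq\frac4{27t}P .$$
By Cauchy–Schwarz, followed by $\sqrt{a_ia_j}\le(a_i+a_j)/2$,
$$\begin{aligned}
\langle L,\tilde A\rangle^2&\le\Big(\sum_{ij}L_{ij}^2\sqrt{a_ia_j}\Big)\langle Z,\tilde A\rangle
\le\Big(\sum_ia_i(L^2)_{ii}\Big)\frac V{\gamma^2}\\
&\le\frac4{27t}\langle\operatorname{diag}(P),\tilde A\rangle\frac V{\gamma^2}\le\frac49p^{1/2}V^2 .
\end{aligned}$$
Since $P^2\in\mathcal K$, it follows that $\langle P,\tilde A\rangle\le tV+\frac23p^{1/4}V=p^{1/4}V$.

Finally, (4) gives $\mathbf 1^TA\mathbf 1\le pV$. By Lemma 3.1(a),
$$\langle P,A\rangle\le2\langle P,\tilde A\rangle+2\gamma^2\mathbf 1^TA\mathbf 1\le4p^{1/4}V,$$
which is (5). □

## 4 THE LOWER BOUND

We construct two families of supports, called blocks and cells, all of size $\sqrt p$. The PEN will charge a cell about $p^{1/4}$ times as much as a block. No Exclusive Lasso can charge the average cell more than a constant times the average block.

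### 4.1 CONSTRUCTING $P$

Let $q$ be a large power of two, and let $\mathbb F$ be the field with $q$ elements. Let $\mathcal L$ be the set of $q^2$ affine maps $\mathbb F\to\mathbb F$, which we call lines. The $q^4$ features are the pairs $(c,a)\in\mathcal L^2$.

For each $c\in\mathcal L$ and $t\in\mathbb F$, fix a permutation $\pi_{c,t}$ of $\mathbb F$. For $c\in\mathcal L$ and $z=(t,s,b)\in\mathbb F^3$, define the *block* and the *cell*
$$B_c=\{c\}\times\mathcal L,\qquad C_z=\{(c,a):c(t)=s,\ \pi_{c,t}(a(t))=b\}.$$
Each has $q^2$ elements. A cell meets $q$ blocks, in $q$ features each, and a feature lies in $q$ cells.

Write $[\,\cdot\,]$ for the indicator of a statement. For $i=(c,a)$ and $j=(c',a')$, let $e_t=[\pi_{c,t}(a(t))=\pi_{c',t}(a'(t))]$ and set
$$P_{ij}=1+q\,[c=c',\ a\text{ and }a'\text{ have equal slope}]+\sum_t[c(t)=c'(t)]\,(qe_t-1). \tag{6}$$
Equality indicators are PSD kernels, and so is $q[b=b']-1$ on $\mathbb F$. Hence $P$ is PSD. Distinct lines agree at most once, so
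$$P_{ij}=\begin{cases}1+q^2[a=a']&\text{if }c=c',\\ 1&\text{if }c\ne c'\text{ are parallel},\\ q\,e_t&\text{if }c\ne c'\text{ and }c(t)=c'(t).\end{cases} \tag{7}$$
Thus $P$ is doubly nonnegative. After division by $q^2+1$, it has the form (3) with $\theta=0$. From (7),
$$J_P(\mathbf 1_{B_c})=2q^4,\qquad J_P(\mathbf 1_{C_z})=q^5+q^3,\qquad\mathbf 1_{B_c}^TP\mathbf 1_{B_{c'}}=q^4\quad(c\ne c'). \tag{8}$$

### 4.2 SELECTING THE PERMUTATIONS

An *$l$-list system* is a choice of subsets $U_c\subseteq B_c$ with $|U_c|\le l$. Its matrix is $M_{zc}=[U_c\cap C_z\ne\emptyset]$. The row sums of $M$ are at most $q$, and its column sums are at most $ql$. Part (b) of the next lemma is used in this section, and part (a) in §5.

**Lemma 4.1.** *For large $q$, the permutations can be chosen so that the following hold for all $1\le l\le q$, all $l$-list systems and all $w\in\mathbb R_+^{\mathcal L}$:*

(a) $\|Mw\|_2^2\lesssim ql\log q\,\|w\|_2^2+l^2\|w\|_1^2/q$;

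(b) *if $l=1$, then* $\|Mw\|_2^2\lesssim q\|w\|_2^2$.

*Proof.* Choose the permutations independently and uniformly. For $z=(t,s,b)$, put $\mu_z(w)=(l/q)\sum_{c:\,c(t)=s}w_c$. Since distinct lines agree at most once,
$$\sum_z\mu_z(w)^2\le l^2\|w\|_2^2+l^2\|w\|_1^2/q. \tag{9}$$

*Indicator weights.* Fix $l$, a nonempty $S\subseteq\mathcal L$, and the lists $U_c$ for $c\in S$. Write $N_z(S)=\sum_{c\in S}M_{zc}$ and $\mu_z=\mu_z(\mathbf 1_S)$.

For each $(c,t)$, the vector $(M_{(t,c(t),b),c})_{b\in\mathbb F}$ indicates a uniformly random subset of a fixed size at most $l$. These vectors are independent. So $N_z$ is a sum of independent Bernoulli variables with total mean at most $\mu_z$. For $\lambda\ge0$ and integers $j\ge1$, this gives
$$\mathbb Ee^{\lambda N_z}\le\exp(\mu_z(e^\lambda-1)),\qquad\Pr(N_z\ge j)\le\mu_z^j/j! .$$

The coordinates of independent uniform fixed-size subsets are negatively associated. In particular, nonnegative nondecreasing functions of disjoint sets of these coordinates satisfy $\mathbb E\prod f_z\le\prod\mathbb Ef_z$ (Joag-Dev & Proschan, 1983). For nondecreasing functions $\phi_z$, Markov's inequality therefore gives
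$$\sum_z\phi_z(N_z)\le\sum_z\big(\mathbb Ee^{\phi_z(N_z)}-1\big)+10\,l|S|\log q \tag{10}$$
except with probability $q^{-10l|S|}$.

There are at most $q^{5lm}$ choices of $S$ and its lists with $|S|=m$, and $3\sum_{l,m\ge1}q^{-5lm}<1$. So some choice of permutations satisfies (10) for all $l$, $S$ and lists, with each of the following three functions. We write $d=\sqrt q$.

1. Take $\phi_z=Y_z:=(N_z-2\mu_z-3\log q)_+$. Then $\mathbb Ee^{\phi_z}-1\le q^{-3}$, so
$$\sum_zY_z(S)\lesssim l|S|\log q .$$

2. For $l=1$, where $\mu_z\le1$, take $\phi_z=\frac14Y'_z\log q$ with $Y'_z:=(N_z-d)_+$. For large $q$ we have $\mathbb Ee^{\phi_z}-1\le q^{-d/4}\exp(q^{1/4})\le q^{-3}$, so
$$\sum_zY'_z(S)\lesssim|S| .$$

3. For $l=1$, take $\phi_z=H_z^2/d$ with $H_z:=(\min(N_z,d)-1)_+$. Since $\phi_z\le N_z$ and $e^\phi-1\le\phi e^\phi$,
$$\mathbb Ee^{\phi_z}-1\le\sum_{j\ge2}\frac{\mu_z^j}{j!}\,\frac{j^2e^j}d\lesssim\frac{\mu_z^2}d .$$
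By (9) and (10), $\sum_zH_z(S)^2\lesssim|S|^2/q+d|S|\log q$.

*General weights.* Let $S_\tau=\{c:w_c>\tau\}$, so that $(Mw)_z=\int_0^\infty N_z(S_\tau)\,d\tau$. Any function with $0\le f\le m$ satisfies
$$\Big(\int_0^\infty f\Big)^2=2\int_0^\infty f(\tau)\int_0^\tau f(\sigma)\,d\sigma\,d\tau\le2m\int_0^\infty\tau f(\tau)\,d\tau .$$
Consequently, if $0\le f_z(S)\le m$ and $\sum_zf_z(S)\le k|S|$ for all $S$, then
$$\sum_z\Big(\int_0^\infty f_z(S_\tau)\,d\tau\Big)^2\le mk\|w\|_2^2. \tag{11}$$

For (a), use $N_z\le2\mu_z+\min(N_z,3\log q)+Y_z$. The first term integrates to $2\mu_z(w)$ and is covered by (9). Apply (11) to the second with $m=3\log q$ and $k=ql$, and to the third with $m=q$ and $k\lesssim l\log q$.

For (b), use $N_z=\min(N_z,1)+H_z+Y'_z$. Apply (11) to the first term with $m=1$ and $k=q$, and to the last with $m=q$ and $k\lesssim1$. For the middle term, sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Then
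$$\int_0^\infty|S_\tau|^{1/2}d\tau\le\sum_j\frac{w_{(j)}}{\sqrt j}\lesssim\sqrt{\log q}\,\|w\|_2 .$$
Minkowski's inequality and $\|w\|_1\le q\|w\|_2$ now give
$$\Big\|\int_0^\infty H(S_\tau)\,d\tau\Big\|_2\lesssim\frac{\|w\|_1}{\sqrt q}+q^{1/4}\log q\,\|w\|_2\lesssim\sqrt q\,\|w\|_2 .\qquad\square$$

From now on the permutations are those of Lemma 4.1.

**Theorem 4.2.** *For every $p$ there is a doubly nonnegative $P\in\mathbb R^{p\times p}$ with $\kappa(P)\gtrsim p^{1/4}$.*

*Proof.* First let $p=q^4$ and take $P$ from (6). Given $g\ge0$, put $w_c=g^T\mathbf 1_{B_c}$. Form a random 1-list system by choosing $i\in B_c$ with probability $g_i/w_c$, leaving $U_c$ empty if $w_c=0$. Then $\mathbb E(Mw)_z=g^T\mathbf 1_{C_z}$. Jensen's inequality and Lemma 4.1(b) give
$$\sum_z(g^T\mathbf 1_{C_z})^2\lesssim q\sum_c(g^T\mathbf 1_{B_c})^2. \tag{12}$$
Suppose that an Exclusive Lasso $\Psi$ satisfies (2). Summing (12) over its groups and using (8), we obtain
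$$q^8\le\kappa\sum_z\Psi(\mathbf 1_{C_z})\lesssim\kappa q\sum_c\Psi(\mathbf 1_{B_c})\le2\kappa q^7 .$$
Hence $\kappa\gtrsim q$.

For other large $p$, take the power of two with $q^4\le p<16q^4$ and append a diagonal block to $P$. The test vectors are unchanged. Bounded $p$ is covered by $\kappa\ge1$. □

## 5 OTHER STRUCTURED PENALTIES

One might hope to approximate the matrix of §4 by using groups in some other way. We show that a broad class of alternatives gains at most logarithmic factors.

In this section, a *submodular function* is also assumed to be nondecreasing and to vanish on $\emptyset$. For such $F$, put $F(S\mid T)=F(S\cup T)-F(T)$. This is submodular in $S$ and nonincreasing in $T$.

Let $\varepsilon_S$ have independent uniform signs on $S$ and zeros elsewhere. A seminorm $\Omega$ has *submodular type* if some submodular $F$ satisfies
$$F(S)\le\mathbb E\,\Omega(\varepsilon_S),\qquad\mathbb E\,\Omega(\varepsilon_S)^2\le2F(S)^2\qquad\text{for all }S. \tag{13}$$
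By Minkowski's inequality, this class is closed under nonnegative combinations and averages. It contains the following penalties.

- **Group and sorted norms.** Any sign-invariant seminorm with $S\mapsto\Omega(\mathbf 1_S)$ submodular qualifies. This covers sums of weighted $\ell_r$ norms over overlapping groups, sorted $\ell_1$ norms, and the norms of Bach (2010).
- **The Trace Lasso** $\|X\operatorname{diag}(\beta)\|_*$ of Grave et al. (2011). Here $\Omega(\varepsilon_S)=\operatorname{tr}\big((X_S^TX_S)^{1/2}\big)$, which is submodular by Friedland & Gaubert (2013, Corollary 2).
- **The generalized Lasso** $\|D\beta\|_1$, and also $\|D\beta\|_2$, for any matrix $D$. These are sums or averages of seminorms $|u^T\beta|$. For the latter, take $F(S)=\|u_S\|_2/\sqrt2$ and use Khintchine's inequality $\mathbb E|u^T\varepsilon_S|\ge\|u_S\|_2/\sqrt2$ (Szarek, 1976).

A Group Lasso can tell cells from blocks, so we need more test supports. For $l\in\{1,2,4,\dots,q\}$, let $T_c\subseteq B_c$ keep each feature with probability $1/l$. Let $\xi_c$ be Bernoulli with mean $l/q^2$. All these choices are independent. Define
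$$W_l=\bigcup_{c:\,\xi_c=1}T_c .$$
By (7), pairs within blocks contribute $l\,\mathbb E(|T_c|^2+q^2|T_c|)\le3q^4$ to $\mathbb EJ_P(\mathbf 1_{W_l})$. By (8), the other pairs contribute at most $q^4$. Hence
$$\mathbb EJ_P(\mathbf 1_{W_l})\le4q^4. \tag{14}$$

**Lemma 5.1.** *Every submodular function $F$ on the features satisfies*
$$q^{-3}\sum_zF(C_z)^2\lesssim(\log q)^2\sum_l\mathbb EF(W_l)^2 .$$

*Proof.* Put $\rho_l^2=\mathbb EF(W_l)^2$. Fix weights $v_z\ge0$ on the cells with $\|v\|_2=1$.

*Splitting the cells.* Say that a feature *hits* the cells containing it. In each block $B_c$, choose features $i_1,\dots,i_q$ greedily, each maximizing the weight of newly hit cells. Let $\delta_1\ge\delta_2\ge\cdots$ be the gains. The first $l$ choices in every block form an $l$-list system with matrix $M^l$. Put
$$\Gamma_c^l=\sum_zv_zM^l_{zc}=\delta_1+\dots+\delta_l .$$

For $l<q$, let $\mathcal Z_c^l$ index the cells first hit by one of $i_l,\dots,i_{2l-1}$. Let $\mathcal Z_c^q$ index the remaining cells that meet $B_c$. Then
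$$\sum_{z\in\mathcal Z_c^l:\ i\in C_z}v_z\le\frac{\Gamma_c^l}l\quad(i\in B_c),\qquad\sum_{z\in\mathcal Z_c^l}v_z\le\Gamma_c^l. \tag{15}$$
The first sum is at most $\delta_l\le\Gamma_c^l/l$, because its cells are not hit before step $l$. The second bound follows because $l$ features of $B_c$ hit all the cells in $\mathcal Z_c^l$. For $l=q$, use the features $(c,a)$ with $a$ constant.

Let $C_z^l$ be the union of the sets $C_z\cap B_c$ over those $c$ with $z\in\mathcal Z_c^l$. By subadditivity, $F(C_z)\le\sum_lF(C_z^l)$.

*Weights for the blocks.* Fix $l$. The function $G(S)=\mathbb EF(S\mid W_l)$ is submodular. Put $w_c=\mathbb EG(T_c)$.

Order the blocks, and let $W_{<c}$ be the part of $W_l$ in blocks before $c$. Then
$$F(W_l)=\sum_c\xi_c\Delta_c,\qquad\Delta_c=F(T_c\mid W_{<c})\ge0 .$$
The variables $\xi_c$, $T_c$ and $W_{<c}$ are independent. For each fixed $S$ we have $\mathbb EF(S\mid W_{<c})\ge G(S)$, so $\mathbb E\Delta_c\ge w_c$. Taking first and second moments, and dropping nonnegative cross terms, gives
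$$\frac l{q^2}\|w\|_1\le\rho_l,\qquad\frac l{q^2}\|w\|_2^2\le\rho_l^2 .$$
By Lemma 4.1(a),
$$\|M^lw\|_2^2\lesssim q^3\rho_l^2\log q. \tag{16}$$

*Comparison within a block.* This step is a standard correlation gap argument (cf. Calinescu et al., 2007). For $i\in B_c$, let $h_i=\mathbb EG(\{i\}\mid T_c)$. Submodularity gives $G(S)\le w_c+\sum_{i\in S}h_i$ for $S\subseteq B_c$. Telescoping $G(T_c)$ one feature at a time gives $\sum_{i\in B_c}h_i\le lw_c$. With (15), these imply
$$\sum_{z\in\mathcal Z_c^l}v_zG(C_z\cap B_c)\le2\Gamma_c^lw_c .$$

We also have
$$F(C_z^l)\le\mathbb EF(W_l)+G(C_z^l)\le\rho_l+\sum_{c:\,z\in\mathcal Z_c^l}G(C_z\cap B_c).$$
Using $\|v\|_1\le q^{3/2}$ and (16), we conclude that
$$\sum_zv_zF(C_z^l)\le q^{3/2}\rho_l+2v^TM^lw\lesssim q^{3/2}\rho_l\sqrt{\log q}.$$
Sum over $l$ and maximize over $v$ to get $\sum_zF(C_z)^2\lesssim q^3\log q\,(\sum_l\rho_l)^2$. Cauchy–Schwarz over the $1+\log_2q$ values of $l$ finishes the proof. □

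**Theorem 5.2.** *Let $p\ge2$ and let $P$ be the matrix of Theorem 4.2. Suppose that $\Psi=\sum_k\Omega_k^2$ satisfies (2), where each $\Omega_k$ has submodular type. Then $\kappa\gtrsim p^{1/4}/(\log p)^3$.*

*Proof.* As before, we may assume that $p$ is large and restrict to the first $q^4$ coordinates. Let $F_k$ be associated with $\Omega_k$ by (13). Averaging (2) over $\beta=\varepsilon_S$ gives
$$\sum_kF_k(S)^2\le J_P(\mathbf 1_S)\le2\kappa\sum_kF_k(S)^2 .$$
Apply Lemma 5.1 to each $F_k$ and sum. By (8) and (14),
$$q^5\le q^{-3}\sum_zJ_P(\mathbf 1_{C_z})\lesssim\kappa(\log q)^2\sum_l\mathbb EJ_P(\mathbf 1_{W_l})\lesssim\kappa q^4(\log q)^3 .\qquad\square$$

This class of penalties contains (1). By Theorem 3.2, the exponent $1/4$ is therefore sharp for the whole class.

## 6 THE DOUBLY NONNEGATIVE RELAXATION

Let $A_1,A_2\in\mathbb R^{p\times p}$ be completely positive, with $A_2$ having positive diagonal. Define
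$$\lambda=\max_{x\ge0,\ x\ne0}\frac{x^TA_1x}{x^TA_2x},\qquad\bar\lambda=\max_{P\ne0\text{ doubly nonnegative}}\frac{\langle A_1,P\rangle}{\langle A_2,P\rangle}.$$
The first quantity is the largest ratio between two Exclusive Lasso penalties. The second is its semidefinite relaxation.

**Corollary 6.1.** *We have $\lambda\le\bar\lambda\le4p^{1/4}\lambda$. For every $p$, some instance has $\bar\lambda\gtrsim p^{1/4}\lambda>0$.*

*Proof.* Taking $P=xx^T$ gives $\lambda\le\bar\lambda$. Given $P$, let $Q$ be the matrix found in Theorem 3.2. Complete positivity of $A_1$, $Q$ and $A_2$, in that order, gives
$$\langle A_1,P\rangle\le4p^{1/4}\langle A_1,Q\rangle\le4p^{1/4}\lambda\langle A_2,Q\rangle\le4p^{1/4}\lambda\langle A_2,P\rangle .$$
For $p=q^4$, take $A_1=\sum_z\mathbf 1_{C_z}\mathbf 1_{C_z}^T$ and $A_2=\sum_c\mathbf 1_{B_c}\mathbf 1_{B_c}^T$. Then $\lambda\lesssim q$ by (12), and $\bar\lambda\ge q^2/2$ by (8). For other large $p$, pad $A_1$ with zeros and $A_2$ with an identity block. Bounded $p$ is trivial. □

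## 7 CONCLUSION

The largest distortion between a convex Pairwise Elastic Net and its best Exclusive Lasso approximation has order $p^{1/4}$. Many other structured penalties leave the exponent unchanged. With the usual similarity measures, however, the construction (3) stays within a factor 3 of a weighted Elastic Net.

These results compare penalties, and they do not by themselves separate the prediction risks of the resulting estimators. Three questions remain: whether such a separation holds, whether the permutations of §4.2 can be given explicitly, and whether any logarithmic loss is needed in Theorem 5.2.

## References

Bach, F. (2010). Structured sparsity-inducing norms through submodular functions. *NIPS*.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.

Charikar, M., Hajiaghayi, M., & Karloff, H. (2011). Improved approximation algorithms for label cover problems. *Algorithmica*, *61*.

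Chlamtáč, E., Manurangsi, P., Moshkovitz, D., & Vijayaraghavan, A. (2017). Approximation algorithms for label cover and the log-density threshold. *SODA*.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*. arXiv:1305.1979.

Friedland, S., & Gaubert, S. (2013). Submodular spectral functions of principal submatrices of a hermitian matrix, extensions and applications. *Linear Algebra Appl.*, *438*. arXiv:1007.3478.

Grave, E., Obozinski, G., & Bach, F. (2011). Trace Lasso: a trace norm regularization for correlated designs. *NIPS*. arXiv:1109.1990.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, *11*, 286–295.

Kong, D., Fujimaki, R., Liu, J., Nie, F., & Ding, C. (2014). Exclusive feature learning on arbitrary structures via $\ell_{1,2}$-norm. *NIPS*.

Lorbert, A., Eis, D., Kostina, V., Blei, D. M., & Ramadge, P. J. (2010). Exploiting covariate similarity in sparse regression via the Pairwise Elastic Net. *AISTATS*, JMLR W&CP 9.

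Manurangsi, P., & Moshkovitz, D. (2013). Improved approximation algorithms for projection games. *ESA*.

Maxfield, J. E., & Minc, H. (1962). On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.*, *13*, 125–129.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.*, *58*, 197–208.

Tulsiani, M. (2009). CSP gaps and reductions in the Lasserre hierarchy. *STOC*.

Zhou, Y., Jin, R., & Hoi, S. C. H. (2010). Exclusive Lasso for multi-task feature selection. *AISTATS*, JMLR W&CP 9.
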